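\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\rk}{{\sf r}}
\newcommand{\cl}{{\sf cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\opt}[2]{#1\langle #2\rangle}

\title{Optimal One-Sided Repairs for Strongly Stable Matchings\\ under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A many-to-one market with ties and a matroid constraint on the hospital side need not have a strongly stable matching. It is known that existence can be decided in polynomial time. We solve the corresponding optimization problem: given an independence oracle, we find in polynomial time a minimum set of doctors whose deletion leaves a market with a strongly stable matching. The matching that we find is also a largest one that can be obtained by deleting doctors. The result extends to non-uniform stability in many-to-many markets where each side has a strictly increasing M$^\natural$-concave valuation given by a value oracle. In that setting, deleting a doctor is replaced by contracting an element. We also prove that, even in one-to-one markets, the problem becomes NP-hard if doctors have two different deletion costs or if hospitals can be deleted as well.
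\end{abstract}

\section{Introduction}

When ties are allowed in the stable matching problem of Gale and Shapley~\cite{GS62}, stability can be defined in several ways~\cite{I94}. A matching is strongly stable if no doctor and hospital can form a new pair so that neither is worse off and at least one is better off. It is super-stable if they cannot even form a new pair so that neither is worse off. Non-uniform stability~\cite{K24n} lets each pair choose between these two requirements. Such matchings can fail to exist for small and local reasons. Two tied applicants for a single position are enough.

Matroids describe hospital quotas, regional quotas, and nested combinations of them. Kamiyama~\cite{K22} proved that the existence of a strongly stable matching can be decided in polynomial time in many-to-one markets with a matroid constraint on the hospital side. Later, Kamiyama~\cite{K26} extended this to non-uniform stability with matroids on both sides. When there is no solution, these algorithms report failure. They give no matching, and they do not tell us whether the failure is caused by one doctor or by most of the market.

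{\bf Our contribution.}
We strengthen these existence tests to an exact optimization algorithm.
\begin{itemize}
\item
In the model of \cite{K22}, we find in polynomial time a minimum set of doctors whose deletion leaves a market with a strongly stable matching (Theorem~\ref{thm:doctors}). The main theorem of \cite{K22} decides whether this minimum is zero. Our matching is simultaneously a largest one, and a best one for the hospitals, among all strongly stable matchings obtainable by deleting any set of doctors.
\item
We derive this from a theorem on non-uniform stability for two strictly increasing M$^\natural$-concave set functions, a model that contains the one of \cite{K26} (Theorem~\ref{thm:main}). Here the algorithm contracts a minimum number of elements on the doctor side. Its output stays optimal if we may pass to an arbitrary quotient on the doctor side and an arbitrary lift on the hospital side, paying for the total change of rank.
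\item
The minimum number of deleted doctors can also be computed under lower quotas described by a generalized matroid (Theorem~\ref{thm:lower}). Under laminar upper quotas, allowing added seats in place of deleted doctors never reduces the number of changes. If, in addition, the doctor side has no ties, then we find both a minimum number of seats to add and a minimum number of seats to remove (Theorem~\ref{thm:seats}).
\item
Unit costs and the restriction to one side are both needed, unless ${\rm P}={\rm NP}$. Even for one-to-one markets, the problem is NP-hard if hospitals can also be deleted at any fixed positive cost, or if doctors have costs $1$ and $\omega$ for any fixed $\omega>1$ (Theorem~\ref{thm:hard}).
\end{itemize}

Our algorithm repeatedly rejects an overdemanded set of offers, as in Irving's algorithm~\cite{I94}. The use of matroids of optimal choices, and of a minimal minimizer of a submodular function as the overdemanded set, comes from \cite{K22,K26}. The idea of reading an optimal deletion from the final state of a proposal algorithm appears in Kamiyama's work~\cite{K25} on one-to-one super-stable matchings. Our main new step is Lemma~\ref{lem:reject}. It shows that a rejection computed in the original market is valid in all repaired markets at once.

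{\bf Related work.}
For one-to-one super-stable matchings, it is proved in \cite{K25} that deletion on one side is solvable in polynomial time and that deletion on both sides is NP-complete. Ranjan, Nasre, and Nimbhorkar~\cite{RNN25} minimized the total quota increase needed for a strongly stable matching when hospitals have ordinary quotas and only hospitals have ties. These two algorithmic results are special cases of Theorems~\ref{thm:main} and~\ref{thm:seats}, respectively. Kamiyama~\cite{K24c} proved NP-completeness of a variant of strong stability in which the unmatched members of a prescribed set of hospitals are closed. This corresponds to deletion costs zero and one, whereas our hardness result allows positive costs that are arbitrarily close to each other. For the roommates problem with strict preferences, an optimal deletion algorithm was given by Tan~\cite{T90}.

Stable matchings with matroids go back to Fleiner~\cite{F03}. For M$^\natural$-concave models, see Eguchi, Fujishige, and Tamura~\cite{EFT03}. Lower quotas were treated with matroids and generalized matroids in \cite{FK16,Y17}.

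\section{Preliminaries}

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. When the symbol $\emptyset$ stands in the place of an element, we put $X+\emptyset=X-\emptyset=X$.

We use standard matroid terminology~\cite{O11}, and matroids may have loops. The rank function and the closure operator of a matroid ${\bf M}$ are $\rk_{\bf M}$ and $\cl_{\bf M}$. Restriction and contraction are written ${\bf M}|X$ and ${\bf M}/X$. Recall that, for $e\notin X$ and $Y$ disjoint from $X$, we have $e\in\cl_{{\bf M}/X}(Y)$ if and only if $e\in\cl_{\bf M}(X\cup Y)$.

\begin{lemma}[Edmonds~\cite{E70}]\label{lem:edmonds}
For matroids ${\bf A}$ and ${\bf P}$ on a set $K$, the maximum size of a common independent set equals the minimum of $\rk_{\bf A}(Z)+\rk_{\bf P}(K\setminus Z)$ over $Z\subseteq K$.
\end{lemma}

The function in Lemma~\ref{lem:edmonds} is submodular. Given rank oracles, its inclusion-wise minimal minimizer and a maximum common independent set can be found in polynomial time (see \cite[Note~10.12]{M03} and \cite{C86}).

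\subsection{Problem formulation}\label{sec:model}

{\bf The many-to-one model.}
This is the model of \cite{K22}. Let $G$ be a bipartite graph between a set $D$ of doctors and a set $H$ of hospitals, with edge set $E$. Let $E(d)$ be the set of edges at $d\in D$, and let $D[F]$ be the set of doctors incident to $F\subseteq E$. Each doctor $d$ has a weak order (a complete and transitive relation) $\succsim_d$ on $E(d)$. The hospital side has a weak order $\succsim_H$ on $E$ and a matroid ${\bf H}$ on $E$, given by an independence oracle. We write $\succ$ for strict preference and $\sim$ for a tie.

A \emph{matching} is an independent set $\mu$ of ${\bf H}$ with at most one edge at each doctor. Consider an edge $e=(d,h)\notin\mu$.
\begin{itemize}
\item The doctor $d$ \emph{weakly wants} $e$ if $d$ is unmatched, or if $e\succsim_d f$ for the edge $f\in\mu\cap E(d)$.
\item The hospital side \emph{weakly wants} $e$ if $\mu+e$ is independent in ${\bf H}$, or if $\mu+e-f$ is independent in ${\bf H}$ for some $f\in\mu$ with $e\succsim_H f$.
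\end{itemize}
We define \emph{strictly wants} by replacing $\succsim$ with $\succ$. The edge $e$ \emph{blocks} $\mu$ if both sides weakly want it and at least one strictly wants it. A matching with no blocking edge is \emph{strongly stable}. For $X\subseteq D$, the market $G-X$ is obtained by removing $X$ and its edges and restricting ${\bf H}$ and the orders. Our first goal is to find a minimum set $X$ such that $G-X$ has a strongly stable matching.

\medskip\noindent
{\bf The general model.}
Let $E$ be a finite set. For $u\colon 2^E\to\mathbb{Q}\cup\{-\infty\}$, let $\dom u$ be the family of sets of finite value. We call $u$ a \emph{valuation} if $\emptyset\in\dom u$ and the following hold.
\begin{itemize}
\item[\bf (V1)] For all $I,J\in\dom u$ and $e\in J\setminus I$, there is $f\in(I\setminus J)\cup\{\emptyset\}$ such that
\[u(J)+u(I)\le u(J-e+f)+u(I+e-f).\]
\item[\bf (V2)] If $e\notin I$ and $I+e\in\dom u$, then $u(I)<u(I+e)$.
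\end{itemize}
Condition (V1) is M$^\natural$-concavity~\cite{M03}, and (V2) says that $u$ is strictly increasing on its domain. Valuations are given by value oracles. For $I\in\dom u$ and $e\notin I$, the \emph{gain} of $e$ is
\[
\gamma_u(e,I):=\max\{u(I+e-f)-u(I)\mid f\in I\cup\{\emptyset\}\}.
\]

An instance consists of valuations $u_D,u_H$ and a partition of $E$ into $E_1$ and $E_2$. The partition is fixed throughout. A set $\mu\in\dom u_D\cap\dom u_H$ is \emph{stable for $(u_D,u_H)$} if every $e\in E\setminus\mu$ satisfies at least one of the following.
\begin{itemize}
\item[\bf (S1)] $\gamma_{u_D}(e,\mu)<0$.
\item[\bf (S2)] $\gamma_{u_H}(e,\mu)<0$.
\item[\bf (S3)] $e\in E_2$ and $\gamma_{u_D}(e,\mu)=\gamma_{u_H}(e,\mu)=0$.
\end{itemize}
This is strong stability when $E_1=\emptyset$, and super-stability when $E_2=\emptyset$.

For a matroid ${\bf M}$ and positive weights $w$, let $u_{{\bf M},w}(I):=\sum_{e\in I}w(e)$ for independent sets $I$, and let the value be $-\infty$ otherwise. This is a valuation. We represent a weak order $\succsim$ by the weights $w(e):=|\{f\mid e\succsim f\}|$. For two valuations of this form, the stable sets are the non-uniformly stable common independent sets of \cite{K26}. To obtain the many-to-one model, put $E_1=\emptyset$, build $u_H$ from ${\bf H}$ and $\succsim_H$, and build $u_D$ from the partition matroid with classes $E(d)$, with the weights on $E(d)$ representing $\succsim_d$. A side then weakly (resp.\ strictly) wants an edge exactly when its gain is non-negative (resp.\ positive).

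\medskip\noindent
{\bf Repairs.}
For $Y\in\dom u$, the \emph{contraction} $u/Y$ is the function on $2^E$ with $(u/Y)(I):=u(I\cup Y)$ if $I\cap Y=\emptyset$, and with value $-\infty$ otherwise. In the many-to-one model, contracting an edge at $d$ in $u_D$ makes all edges at $d$ unusable, and so it amounts to deleting $d$. In a many-to-many market, a contracted pair is fixed in advance, and it uses capacity on the doctor side only.

We compare contractions with a larger class of changes. Let $u$ and $u'$ be valuations. We call $u'$ a \emph{quotient} of $u$, and $u$ a \emph{lift} of $u'$, if the following holds.
\begin{itemize}
\item[\bf (Q)] For all $I\in\dom u$, $J\in\dom u'$, and $e\in J\setminus I$, there is $f\in(I\setminus J)\cup\{\emptyset\}$ such that
\[u'(J)+u(I)\le u'(J-e+f)+u(I+e-f).\]
\end{itemize}
This adapts the exchange axiom for quotients of valuated matroids (see \cite{BEZ21}) to independent sets. By (V1), every valuation is a quotient of itself. Further examples are given in Lemma~\ref{lem:examples}.

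Put $\rk_u(F):=\max\{|I|\mid I\subseteq F,\ I\in\dom u\}$. A \emph{repair} of $(u_D,u_H)$ is a triple $(v_D,v_H,\sigma)$ in which $v_D$ is a quotient of $u_D$, $v_H$ is a lift of $u_H$, and $\sigma$ is stable for $(v_D,v_H)$. Its \emph{cost} is
\[
\bigl(\rk_{u_D}(E)-\rk_{v_D}(E)\bigr)+\bigl(\rk_{v_H}(E)-\rk_{u_H}(E)\bigr).
\]
Our general goal is to find a repair of minimum cost.

\subsection{Basics of valuations}

The facts in this subsection are standard. Let $u$ be a valuation. By (V1) with $I=\emptyset$, the family $\dom u$ is closed under taking subsets. Suppose that $I,J\in\dom u$ are subsets of $F$ and that $I$ is maximal with this property. Then (V1) always gives $f\ne\emptyset$, and repeated exchanges turn $J$ into a subset of $I$ of the same size. Hence $\dom u$ is the family of independent sets of a matroid. Its rank function is $\rk_u$, and we denote its closure operator by $\cl_u$.

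By (V2), the maximizers of $u$ among the subsets of $F$ all have size $\rk_u(F)$. By (V1), they satisfy the base exchange axiom. We denote by $\opt{u}{F}$ the matroid on $F$ that has these maximizers as its bases.

\begin{lemma}\label{lem:local}
Let $I\in\dom u$ and $I\subseteq F\subseteq E$.
\begin{enumerate}
\item[(1)] $I$ is a base of $\opt{u}{F}$ if and only if $\gamma_u(e,I)\le0$ for all $e\in F\setminus I$.
\item[(2)] If $I$ is a base of $\opt{u}{F}$, then $e\in F\setminus I$ is a loop of $\opt{u}{F}$ if and only if $\gamma_u(e,I)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A set in the domain of an M$^\natural$-concave function is a maximizer if and only if it cannot be improved by adding, removing, or exchanging one element~\cite[Theorem~6.26]{M03}. Apply this to the restriction of $u$ to $2^F$. Removing an element never helps, by (V2), and (1) follows. For (2), the element $e$ is not a loop exactly when $I+e-f$ is a base for some $f\in I$. Since $u(I+e)\ne u(I)$, this is equivalent to $\gamma_u(e,I)=0$.
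\end{proof}

An M$^\natural$-concave set function can be maximized in polynomial time, given a value oracle and one member of its domain~\cite[Section~10.1]{M03}. Thus we can find one base $I$ of $\opt{u}{F}$, and we can recognize all others by their value. To compute the rank of $X$ in $\opt{u}{F}$, we increase $|I\cap X|$ by single base exchanges for as long as possible. Hence $\opt{u}{F}$ has a polynomial-time rank oracle.

\subsection{Additional facts on quotients}

\begin{lemma}\label{lem:examples}
The following statements hold.
\begin{enumerate}
\item[(1)] If $u$ is a valuation and $Y\in\dom u$, then $u/Y$ is a quotient of $u$, and $\rk_{u/Y}(E)=\rk_u(E)-|Y|$.
\item[(2)] Let ${\bf M},{\bf M}'$ be matroids on $E$ with $\cl_{\bf M}(X)\subseteq\cl_{{\bf M}'}(X)$ for all $X\subseteq E$. Then $u_{{\bf M}',w}$ is a quotient of $u_{{\bf M},w}$ for all positive weights $w$.
\end{enumerate}
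\end{lemma}
\begin{proof}
(1) Applying (V1) to $I\cup Y$ and $J\cup Y$ gives (V1) for $u/Y$. Applying it to $I$ and $J\cup Y$ gives (Q). Condition (V2) and the rank formula are immediate.

(2) Let $I$ be independent in ${\bf M}$, let $J$ be independent in ${\bf M}'$, and let $e\in J\setminus I$. If $I+e$ is independent in ${\bf M}$, take $f=\emptyset$. Otherwise, let $C$ be the circuit of ${\bf M}$ in $I+e$. We have $e\in\cl_{{\bf M}'}(C-e)$ and $e\notin\cl_{{\bf M}'}(J-e)$. Hence some $f\in C-e$ lies outside $\cl_{{\bf M}'}(J-e)$. Then $f\in I\setminus J$, the set $J-e+f$ is independent in ${\bf M}'$, and $I+e-f$ is independent in ${\bf M}$. In both cases (Q) holds with equality.
\end{proof}

The next lemma is the only property of quotients that the analysis of the algorithm uses. For $u'=u$, its second part expresses the familiar substitutability of M$^\natural$-concave functions.

\begin{lemma}\label{lem:quotient}
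Let $u'$ be a quotient of $u$.
\begin{enumerate}
\item[(1)] $0\le\rk_u(F)-\rk_{u'}(F)\le\rk_u(E)-\rk_{u'}(E)$ for all $F\subseteq E$.
\item[(2)] $\cl_{\opt{u}{F}}(X)\subseteq\cl_{\opt{u'}{F'}}(X)$ for all $X\subseteq F\subseteq F'\subseteq E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $e\notin\cl_{u'}(F)$. Take maximal subsets $I\in\dom u$ and $J_0\in\dom u'$ of $F$, and apply (Q) to $I$, $J:=J_0+e$, and $e$. The maximality of $J_0$ forces $f=\emptyset$. Hence $I+e\in\dom u$, that is, $e\notin\cl_u(F)$. Thus an element that raises $\rk_{u'}$ also raises $\rk_u$, and $\rk_u-\rk_{u'}$ is non-decreasing.

(2) Let $e\in F\setminus\cl_{\opt{u'}{F'}}(X)$. Choose a base $J$ of $\opt{u'}{F'}$ such that $e\in J$ and $J\cap X$ is a base of $\opt{u'}{F'}|X$. Choose a base $I$ of $\opt{u}{F}$ such that $I\cap X$ is a base of $\opt{u}{F}|X$. It suffices to find a base of $\opt{u}{F}$ that contains $(I\cap X)+e$.

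If $e\in I$, then $I$ is such a base. Otherwise, take $f$ as in (Q). Since $J-e+f\subseteq F'$ and $I+e-f\subseteq F$, the inequality in (Q) shows that these sets are bases of $\opt{u'}{F'}$ and $\opt{u}{F}$, respectively. By the choice of $J\cap X$, we have $f\notin X$. Hence $I+e-f$ contains $(I\cap X)+e$.
\end{proof}

\section{Algorithm}

In our algorithm the hospital side makes the offers. The state of the algorithm is a single set $R$ of rejected elements.

\subsection{Subroutine}

Let $R\subseteq E$. The set of current offers is
\[
K_R:=\{e\in E\setminus R\mid e\text{ is not a loop of }\opt{u_H}{E\setminus R}\}.
\]
We define two matroids on $K_R$.
\begin{itemize}
\item ${\bf P}_R$ is the direct sum of $(\opt{u_H}{E\setminus R}|K_R)/(K_R\cap E_1)$ and the free matroid on $K_R\cap E_1$.
\item ${\bf A}_R:=\opt{u_D}{K_R\cup R}/R$.
\end{itemize}
When $E_1=\emptyset$, the bases of ${\bf P}_R$ are the best choices of the hospital side from $E\setminus R$. In general, every base of ${\bf P}_R$ contains all offers in $E_1$. The matroid ${\bf A}_R$ describes the sets of offers that the doctor side can accept. Rejected offers still compete in ${\bf A}_R$, and contracting them gives them priority in ties.

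Finally, let $Z_R\subseteq K_R$ be the inclusion-wise minimal minimizer of
\[
\rho_R(Z):=\rk_{{\bf A}_R}(Z)+\rk_{{\bf P}_R}(K_R\setminus Z).
\]

\subsection{Description of the algorithm}

The procedure is given as Algorithm~\ref{alg:main}. Appendix~\ref{app:example} traces it on a small market.

\begin{algorithm}[h]
Set $R:=\emptyset$.\\
\lWhile{$Z_R\neq\emptyset$}{replace $R$ by $R\cup Z_R$}
Put $K:=K_R$, and find a base $B$ of ${\bf P}_R$ that is independent in ${\bf A}_R$.\\
Find a base $B_1$ of $\opt{u_H}{E\setminus R}|(K\cap E_1)$, and put $\mu:=(B\setminus E_1)\cup B_1$.\\
Find a base $B_2$ of $\opt{u_D}{K\cup R}|R$, and extend $B\cup B_2$ to a base $J$ of $\opt{u_D}{K\cup R}$.\\
Output $\mu$ and $Y:=J\setminus\mu$.
\caption{Finding a minimum-cost repair}
\label{alg:main}
\end{algorithm}

Each pass through the loop enlarges $R$, so there are at most $|E|$ passes. When the loop ends, $\emptyset$ minimizes $\rho_R$, and Lemma~\ref{lem:edmonds} shows that $B$ exists. The set $B\cup B_2$ is independent in $\opt{u_D}{K\cup R}$, because $B$ is independent in its contraction by $R$. All matroids involved have polynomial-time rank oracles. Hence the algorithm is well defined and runs in polynomial time.

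From now on, $R,K,B,\mu,J,Y$ denote the final values. The construction gives the following properties.
\begin{itemize}
\item[\bf (P1)] $\mu$ is a base of $\opt{u_H}{E\setminus R}$.
\item[\bf (P2)] $J$ is a base of $\opt{u_D}{K\cup R}$, and $J\cap R$ spans $R$ in this matroid.
\item[\bf (P3)] $\mu\cup(K\cap E_1)=B\subseteq J$.
\end{itemize}
In particular,
\begin{equation}\label{eq:size}
|Y|=\rk_{u_D}(K\cup R)-\rk_{u_H}(E\setminus R).
\end{equation}

\section{Correctness}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $u_D,u_H$ be valuations, that is, functions that are finite at $\emptyset$ and satisfy {\rm (V1)} and {\rm (V2)}, given by value oracles. Algorithm~\ref{alg:main} runs in polynomial time, and its output has the following properties.
\begin{enumerate}
\item[(1)] $(u_D/Y,u_H,\mu)$ is a repair of cost $|Y|$.
\item[(2)] Every repair has cost at least $|Y|$. In particular, $(u_D,u_H)$ has a stable set if and only if $Y=\emptyset$.
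\item[(3)] Every repair $(v_D,v_H,\sigma)$ satisfies $\mu\cup Y\subseteq\cl_{v_D}(\sigma)$. If $v_H=u_H$, then also $\sigma\subseteq\cl_{u_H}(\mu)$ and $u_H(\sigma)\le u_H(\mu)$.
\end{enumerate}
\end{theorem}

We need one lemma about the output and one about arbitrary repairs.

\begin{lemma}\label{lem:output}
The set $\mu$ is stable for $(u_D/Y,u_H)$. Moreover, $\gamma_{u_D/Y}(e,\mu)<0$ for all $e\in R$, and $\gamma_{u_H}(e,\mu)<0$ for all $e\notin K\cup R$.
\end{lemma}
\begin{proof}
We have $\mu\in\dom u_H$ by (P1), and $\mu\in\dom(u_D/Y)$ because $\mu\cup Y=J$. Let $e\notin\mu$. If $e\in Y$, then $\gamma_{u_D/Y}(e,\mu)=-\infty$. So assume that $e\notin J$.

If $e\notin K\cup R$, then $e$ is a loop of $\opt{u_H}{E\setminus R}$. By (P1) and Lemma~\ref{lem:local}, $\gamma_{u_H}(e,\mu)<0$.

If $e\in R$, then $(J\cap R)+e$ is dependent in $\opt{u_D}{K\cup R}$ by (P2). Since $\mu\cap R=\emptyset$, the set $J+e-f$ contains this dependent set for every $f\in\mu\cup\{\emptyset\}$. Hence $u_D(J+e-f)<u_D(J)$ for all such $f$, which means that $\gamma_{u_D/Y}(e,\mu)<0$.

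If $e\in K$, then $e\in E_2$ by (P3). Both gains of $e$ are at most zero by (P1) and (P2). Thus one of (S1)--(S3) holds.
\end{proof}

\begin{lemma}\label{lem:reject}
Every repair $(v_D,v_H,\sigma)$ has the following properties.
\begin{enumerate}
\item[(1)] $\sigma\cap R=\emptyset$.
\item[(2)] $K\cup R\subseteq\cl_{v_D}(\sigma)$.
\item[(3)] $\gamma_{v_H}(e,\sigma)\ge0$ for all $e\in(K\cup R)\setminus\sigma$.
\end{enumerate}
\end{lemma}

The proof of Lemma~\ref{lem:reject} is postponed to Section~\ref{sec:reject}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time was discussed above, and (1) follows from Lemmas~\ref{lem:examples}(1) and~\ref{lem:output}. Let $(v_D,v_H,\sigma)$ be a repair. By Lemma~\ref{lem:reject},
\[
\rk_{v_D}(K\cup R)\le|\sigma|\le\rk_{v_H}(E\setminus R).
\]
Together with \eqref{eq:size}, this gives
\[
|Y|\le\bigl(\rk_{u_D}(K\cup R)-\rk_{v_D}(K\cup R)\bigr)+\bigl(\rk_{v_H}(E\setminus R)-\rk_{u_H}(E\setminus R)\bigr).
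\]
By Lemma~\ref{lem:quotient}(1), the right-hand side is at most the cost of the repair. A stable set of the original instance gives a repair of cost zero, so (2) follows. Finally, (3) follows from $\mu\cup Y\subseteq K\cup R$, Lemma~\ref{lem:reject}, and (P1).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reject}}\label{sec:reject}

Fix a repair $(v_D,v_H,\sigma)$, and put
\[
S:=\{e\in E\setminus\sigma\mid\gamma_{v_D}(e,\sigma)<0\},\qquad
F:=\sigma\cup\{e\in E\setminus\sigma\mid\gamma_{v_D}(e,\sigma)\le0\}.
\]
By Lemma~\ref{lem:local}, $\sigma$ is a base of $\opt{v_D}{F}$, and the elements of $S$ are loops of this matroid. By (V2), $F\subseteq\cl_{v_D}(\sigma)$.

We show that the algorithm rejects only elements of $S$. In the following four claims, $T$ is an arbitrary subset of $S$. Note that $\sigma\subseteq E\setminus T$.

\begin{claim}\label{cl:offer}
Every $e\in K_T\setminus\sigma$ satisfies $\gamma_{v_H}(e,\sigma)\ge0$. Every $e\in K_T\setminus(\sigma\cup S)$ lies in $E_2$ and satisfies $\gamma_{v_D}(e,\sigma)=\gamma_{v_H}(e,\sigma)=0$. In particular, $K_T\cup T\subseteq F$.
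\end{claim}
\begin{proof}
Let $e\in K_T\setminus\sigma$, and suppose that $\gamma_{v_H}(e,\sigma)<0$. Then $e$ is a loop of $\opt{v_H}{\sigma+e}$ by Lemma~\ref{lem:local}. The valuation $u_H$ is a quotient of $v_H$, and $\sigma+e\subseteq E\setminus T$. Hence Lemma~\ref{lem:quotient}(2) with $X=\emptyset$ shows that $e$ is a loop of $\opt{u_H}{E\setminus T}$. This contradicts $e\in K_T$.

If in addition $e\notin S$, then $e$ satisfies neither (S1) nor (S2) for $\sigma$ and $(v_D,v_H)$. Since $\sigma$ is stable, $e$ satisfies (S3).
\end{proof}

\begin{claim}\label{cl:independent}
The set $\sigma\cap K_T$ is independent in ${\bf A}_T/(S\cap K_T)$.
\end{claim}
\begin{proof}
Otherwise, some $e\in\sigma\cap K_T$ lies in the closure of
\[
T\cup(S\cap K_T)\cup((\sigma\cap K_T)-e)
\]
in $\opt{u_D}{K_T\cup T}$. The valuation $v_D$ is a quotient of $u_D$, and $K_T\cup T\subseteq F$ by Claim~\ref{cl:offer}. By Lemma~\ref{lem:quotient}(2), $e$ lies in the closure of $S\cup(\sigma-e)$ in $\opt{v_D}{F}$. This is impossible, because $\sigma$ is a base of that matroid and $S$ consists of loops.
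\end{proof}

\begin{claim}\label{cl:span}
$K_T\setminus S\subseteq\cl_{{\bf P}_T}(\sigma\cap K_T)$.
\end{claim}
\begin{proof}
It suffices to consider $e\in K_T\setminus(\sigma\cup S)$. By Claim~\ref{cl:offer} and Lemma~\ref{lem:local}, $\sigma$ is a base of $\opt{v_H}{\sigma+e}$, and so it spans $e$ there. By Lemma~\ref{lem:quotient}(2), $\sigma$ spans $e$ in $\opt{u_H}{E\setminus T}$. The elements of $\sigma\setminus K_T$ are loops of the latter matroid, so $\sigma\cap K_T$ already spans $e$. We have $e\in E_2$ by Claim~\ref{cl:offer}. Hence $(\sigma\cap K_T)\setminus E_1$ spans $e$ after $K_T\cap E_1$ is contracted, and therefore also in ${\bf P}_T$.
\end{proof}

\begin{claim}\label{cl:critical}
$Z_T\subseteq S$.
\end{claim}
\begin{proof}
Put $Z:=Z_T$ and $Z':=Z\cap S$. Claim~\ref{cl:independent} gives
\[
\rk_{{\bf A}_T}(Z)\ge\rk_{{\bf A}_T}(Z'\cup(\sigma\cap Z))=\rk_{{\bf A}_T}(Z')+|\sigma\cap Z|.
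\]
The set $(K_T\setminus Z)\cup(\sigma\cap Z)$ contains $\sigma\cap K_T$. By Claim~\ref{cl:span}, it spans $K_T\setminus Z'=(K_T\setminus Z)\cup(Z\setminus S)$ in ${\bf P}_T$. Hence
\[
\rk_{{\bf P}_T}(K_T\setminus Z')\le\rk_{{\bf P}_T}(K_T\setminus Z)+|\sigma\cap Z|.
\]
The two inequalities imply $\rho_T(Z')\le\rho_T(Z)$. Since $Z$ is a minimal minimizer, $Z'=Z$.
\end{proof}

By Claim~\ref{cl:critical} and induction, the rejected set is contained in $S$ at every stage of the algorithm. This proves (1). Claim~\ref{cl:offer} with $T=R$ gives $K\cup R\subseteq F\subseteq\cl_{v_D}(\sigma)$, which is (2). Every element of $K\cup R$ belongs to $K_T$ for the rejected set $T$ of some stage, so (3) also follows from Claim~\ref{cl:offer}.\qed

\section{Applications}

\subsection{Deleting doctors}

\begin{theorem}\label{thm:doctors}
In the many-to-one model, we can find in polynomial time a set $X\subseteq D$ and a strongly stable matching $\mu$ in $G-X$ with the following properties. Let $X'\subseteq D$, and let $\sigma$ be any strongly stable matching in $G-X'$.
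\begin{enumerate}
\item[(1)] $|X'|-|X|\ge|\mu|-|\sigma|\ge0$.
\item[(2)] $|\{f\in\mu\mid f\succsim_H e\}|\ge|\{f\in\sigma\mid f\succsim_H e\}|$ for all $e\in E$.
\item[(3)] $X\cup D[\mu]\subseteq X'\cup D[\sigma]$ and $\cl_{\bf H}(\sigma)\subseteq\cl_{\bf H}(\mu)$. Both inclusions are equalities if $|X'|=|X|$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $Y'\in\dom u_D$, the stable sets for $(u_D/Y',u_H)$ are exactly the strongly stable matchings in $G-D[Y']$. Run Algorithm~\ref{alg:main} and put $X:=D[Y]$. Then $\mu$ is strongly stable in $G-X$.

Given $X'$ and $\sigma$, let $Y'$ consist of one edge at each non-isolated doctor of $X'$. Then $(u_D/Y',u_H,\sigma)$ is a repair, and $\cl_{u_D/Y'}(\sigma)$ is the set of edges at the doctors of $D[Y']\cup D[\sigma]$. Theorem~\ref{thm:main}(3) therefore gives the two inclusions in (3). They imply $|X|+|\mu|\le|X'|+|\sigma|$ and $|\sigma|\le|\mu|$. This proves (1) and the equality case of (3).

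By (P1), $\mu$ is a maximum-weight base of ${\bf H}|(E\setminus R)$. Hence the left-hand side of (2) is the rank of $\{f\in E\setminus R\mid f\succsim_H e\}$. Since $\sigma\subseteq E\setminus R$ by Lemma~\ref{lem:reject}, (2) follows.
\end{proof}

For ordinary quotas, (3) implies that each hospital receives the same number of doctors under all minimum deletions. Moreover, the set of doctors who stay in the market but are unmatched is the same under all of them.

\subsection{Lower quotas}

A \emph{generalized matroid} is a non-empty family $\mathcal{J}\subseteq2^E$ such that the function equal to $0$ on $\mathcal{J}$ and to $-\infty$ elsewhere satisfies (V1). Feasible lower and upper quotas on a laminar family give an example (see \cite{Y17}). In the \emph{many-to-one model with lower quotas}, we replace ``independent in ${\bf H}$'' by ``a member of $\mathcal{J}$'' in the definitions of a matching and of a blocking edge. A matching in $G-X$ is a matching that avoids the edges at $X$.

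\begin{theorem}\label{thm:lower}
In the many-to-one model with lower quotas, suppose that $\mathcal{J}$ is given by a membership oracle and one of its members. In polynomial time, we can find a minimum set $X\subseteq D$ such that $G-X$ has a strongly stable matching, or decide that no such set exists.
\end{theorem}
\begin{proof}
As in \cite{FK16,Y17}, we relax the lower quotas and give priority to filling them. Let $w$ represent $\succsim_H$, write $w(I):=\sum_{e\in I}w(e)$, and put $M:=w(E)+1$. Define
\[
u_H(I):=\max\{w(L)-M|L\setminus I|\mid I\subseteq L\in\mathcal{J}\},
\]
where $\max\emptyset=-\infty$. This function arises from $w$ on $\mathcal{J}$ by convolution with a linear function on $\{-1,0\}^E$ and restriction to $\{0,1\}^E$. These operations preserve M$^\natural$-concavity~\cite[Theorem~6.15]{M03}, so (V1) holds. We can evaluate $u_H(I)$ by maximizing a linear function over $\mathcal{J}$, with a sufficiently large bonus on the elements of $I$.

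To check (V2), let $e\notin I$ and $I+e\subseteq L'\in\mathcal{J}$, and let $L$ attain $u_H(I)$. If $e\in L$, then $u_H(I+e)\ge u_H(I)+M$. Otherwise, $L+e-f\in\mathcal{J}$ for some $f\in(L\setminus L')\cup\{\emptyset\}$, and this set contains $I+e$. Thus $u_H(I+e)-u_H(I)$ is at least $w(e)$ if $f=\emptyset$, and at least $w(e)-w(f)+M$ if $f\neq\emptyset$. Both are positive.

We have $u_H(I)=w(I)\ge0$ for $I\in\mathcal{J}$, and $u_H(I)<0$ for $I\notin\mathcal{J}$. Hence, for $Y'\in\dom u_D$, the strongly stable matchings in $G-D[Y']$ are exactly the stable sets for $(u_D/Y',u_H)$ that belong to $\mathcal{J}$. Run Algorithm~\ref{alg:main}. If $\mu\in\mathcal{J}$, then $D[Y]$ is a minimum solution by Theorem~\ref{thm:main}(2). If $\mu\notin\mathcal{J}$, then every repair $(u_D/Y',u_H,\sigma)$ satisfies $u_H(\sigma)\le u_H(\mu)<0$ by Theorem~\ref{thm:main}(3). In that case no solution exists.
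\end{proof}

\subsection{Adding and removing seats}

We return to the general model. Let $\mathcal{L}$ be a laminar family on $E$ with non-negative integer quotas $c$. Let ${\bf H}$ be the matroid of the sets $I$ with $|I\cap Q|\le c(Q)$ for all $Q\in\mathcal{L}$, and let $u_H$ be built from ${\bf H}$ and a weak order $\succsim_H$. \emph{Adding a seat at $e$} raises $c(Q)$ by one for every $Q\in\mathcal{L}$ that contains $e$. \emph{Removing a seat at $e$} is the inverse operation, and it must keep the quotas non-negative. For ordinary quotas, these operations change the quota of one hospital by one.

We call $u_D$ \emph{tie-free} if every matroid $\opt{u_D}{F}$ has only one base. This holds for any matroid with a strict order. It also holds in the many-to-one model if every doctor has a strict preference. Let $\delta$ be the minimum cost of a repair.

\begin{theorem}\label{thm:seats}
Let $u_H$ be given by laminar quotas and a weak order, and let $u_D$ be a valuation.
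\begin{enumerate}
\item[(1)] If contracting $a$ elements in $u_D$ and adding $b$ seats gives an instance with a stable set, then $a+b\ge\delta$.
\item[(2)] If $u_D$ is tie-free, then we can find in polynomial time $\delta$ seats whose addition gives an instance with a stable set.
\item[(3)] If $u_D$ is tie-free, then we can find in polynomial time a minimum number of seats whose removal gives an instance with a stable set.
\end{enumerate}
\end{theorem}
\begin{proof}
Call $Q\in\mathcal{L}$ \emph{tight} for an independent set $I$ if $|I\cap Q|=c(Q)$. For $e\notin I$, the set $I+e$ is dependent exactly when $e$ lies in a tight set. In that case, for $f\in I$, the set $I+e-f$ is independent exactly when $f$ lies in the smallest tight set containing $e$. Therefore
\begin{equation}\label{eq:laminar}
\gamma_{u_H}(e,I)<0\iff\text{some tight set $Q\ni e$ satisfies $f\succ_H e$ for all $f\in I\cap Q$}.
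\end{equation}

(1) Let ${\bf H}'$ be the matroid after adding seats at $e_1,\dots,e_b$. For each $i$, introduce a new element that belongs to the same members of $\mathcal{L}$ as $e_i$. The raised quotas define a matroid on the enlarged ground set, and the $b$ new elements are independent in it. Deleting them gives ${\bf H}'$, and contracting them gives ${\bf H}$. Hence $\cl_{{\bf H}'}(X)\subseteq\cl_{\bf H}(X)$ for all $X\subseteq E$, and $\rk_{{\bf H}'}(E)-\rk_{\bf H}(E)\le b$. By Lemma~\ref{lem:examples}, we have a repair of cost at most $a+b$.

(2) Run Algorithm~\ref{alg:main}, and add a seat at each element of $Y$. Then $J=\mu\cup Y$ satisfies the new quotas. A set is tight for $J$ under the new quotas exactly when it is tight for $\mu$ under the old ones. We show that $J$ is stable.

Let $e\notin J$. If $e\in K\cup R$, then $\gamma_{u_D}(e,J)<0$, because $J$ is the only base of $\opt{u_D}{K\cup R}$. Otherwise $\gamma_{u_H}(e,\mu)<0$ by Lemma~\ref{lem:output}, and we take $Q$ as in \eqref{eq:laminar} for $I=\mu$. If some $y\in Y\cap Q$ satisfied $e\succsim_H y$, then \eqref{eq:laminar} would give $\gamma_{u_H}(y,\mu)<0$. This contradicts Lemma~\ref{lem:reject}(3) for the repair $(u_D/Y,u_H,\mu)$. Thus all elements of $J\cap Q$ are strictly preferred to $e$. By \eqref{eq:laminar} for the new quotas, $e$ satisfies (S2).

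(3) Run Algorithm~\ref{alg:main} with the roles of $u_D$ and $u_H$ exchanged. All notation in the rest of the proof refers to this run. By the argument for (1), removing $b$ seats replaces $u_H$ by a quotient and lowers the rank by at most $b$. So Theorem~\ref{thm:main} shows that at least $|Y|$ seats must be removed.

Remove a seat at each element of $Y$. A subset $I$ of $E\setminus Y$ satisfies the new quotas exactly when $I\cup Y$ satisfies the old ones. Since $\mu$ is stable for $(u_D,u_H/Y)$, it remains to check the stability condition for the elements $y\in Y$. As $u_D$ is tie-free, we have $K=\mu$, and hence $Y=J\cap R$.

Put ${\bf N}:=\opt{u_H}{K\cup R}$. We first show that $y\in\cl_{\bf N}(R-y)$. Let $T$ be the rejected set of the stage with $y\in Z_T$. Minimality gives $\rho_T(Z_T-y)>\rho_T(Z_T)$, which forces $\rk_{{\bf A}_T}(Z_T-y)=\rk_{{\bf A}_T}(Z_T)$. Thus $(T\cup Z_T)-y$ spans $y$ in $\opt{u_H}{K_T\cup T}$. By Lemma~\ref{lem:quotient}(2), an offer remains an offer until it is rejected, so $K_T\cup T\subseteq K\cup R$. A second application of that lemma gives $y\in\cl_{\bf N}(R-y)$.

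By (P2), there is therefore $e\in R\setminus J$ such that $J+e-y$ is a base of ${\bf N}$. In particular, $e\sim_H y$. The set $J+e$ is dependent in ${\bf H}$ by (V2). Under the old quotas, let $Q$ be the smallest set that is tight for $J$ and contains $e$. Then $y\in Q$. Lemma~\ref{lem:output} gives $\gamma_{u_H/Y}(e,\mu)<0$, and so $f\succ_H e\sim_H y$ for all $f\in\mu\cap Q$. Under the new quotas, $Q$ is tight for $\mu$. By \eqref{eq:laminar}, $y$ satisfies (S2).
\end{proof}

\section{Hardness}

In a \emph{one-to-one market}, the matroid ${\bf H}$ allows at most one edge at each hospital. Only the restriction of $\succsim_H$ to each hospital matters, and the two sides play symmetric roles.

\begin{theorem}\label{thm:hard}
The following problems are NP-hard for one-to-one markets.
\begin{enumerate}
\item[(1)] For any fixed rational $\lambda>0$, minimize $|X\cap D|+\lambda|X\cap H|$ over the sets $X\subseteq D\cup H$ such that $G-X$ has a strongly stable matching.
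\item[(2)] For any fixed rational $\omega>1$, given a cost in $\{1,\omega\}$ for each doctor, find a minimum-cost set $X\subseteq D$ such that $G-X$ has a strongly stable matching.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By symmetry, we may assume that $\lambda\ge1$. Put $q:=\lfloor\lambda\rfloor+2\ge3$ and $g:=q-1-\lambda\in(0,1]$. Let $\Gamma$ be a graph with $n$ vertices and maximum degree at most three. Computing its independence number $\alpha$ is NP-hard~\cite{GJS76}.

For each vertex $a$, create a hospital $h_a$ and a set $D_a$ of $q$ doctors who rank $h_a$ first. For each edge $\ell$ of $\Gamma$, create a hospital $h_\ell$. For each edge $\ell$ at $a$, a separate doctor $d_{a,\ell}\in D_a$ has $h_\ell$ as a strictly worse second choice. Every hospital is indifferent among its neighbors. We claim that the optimum is $(q-1)n-g\alpha$.

Let $W$ be a maximum independent set of $\Gamma$. Delete $h_a$ for $a\in W$, and delete $q-1$ doctors of $D_a$ for $a\notin W$. The cost is $(q-1)n-g\alpha$. Each remaining non-isolated doctor has a unique best remaining hospital, and these hospitals are distinct. Assigning them gives a strongly stable matching.

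Conversely, let $G-X$ have a strongly stable matching, and put $W:=\{a\mid h_a\in X\}$. Two remaining doctors cannot have the same best remaining hospital, since one of them would form a blocking edge with it. Hence $X$ contains at least $q-1$ doctors of $D_a$ for each $a\notin W$. For each edge $\ell=ab$ inside $W$, it also contains one of $h_\ell,d_{a,\ell},d_{b,\ell}$, at cost at least $1\ge g$. All these deletions are distinct. If $k$ is the number of edges inside $W$, then the cost of $X$ is at least $(q-1)n-g(|W|-k)$. Since $|W|-k\le\alpha$, the claim follows.

(2) We reduce from the NP-complete problem of deciding whether a family $\mathcal{C}$ of three-element subsets of a set $U$ contains a partition of $U$~\cite{GJ79}. For each $C\in\mathcal{C}$, create a set $D_C$ of three doctors of cost $1$ and three hospitals $h_{C,i}$, $i\in C$. The doctors of $D_C$ are adjacent to these three hospitals and indifferent among them. For each $i\in U$, create a doctor $d_i$ of cost $\omega$ and two private hospitals adjacent only to $d_i$. The doctor $d_i$ ranks the hospitals $h_{C,i}$ with $i\in C$ in an arbitrary strict order, followed by a tie of the two private hospitals. The hospital $h_{C,i}$ is indifferent among $D_C$ and strictly prefers these doctors to $d_i$. We claim that cost at most $|U|$ is possible exactly when a partition exists.

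Let $\mathcal{C}'\subseteq\mathcal{C}$ be a partition of $U$. Delete $D_C$ for all $C\in\mathcal{C}'$, at cost $|U|$. Match $d_i$ to $h_{C,i}$, where $i\in C\in\mathcal{C}'$, and match each remaining set $D_C$ perfectly to its three hospitals. Every unused edge is either tied at both ends or strictly worse at one end. So this matching is strongly stable.

Conversely, consider a strongly stable matching in $G-X$, and put $\mathcal{C}':=\{C\mid D_C\subseteq X\}$. If $C\notin\mathcal{C}'$, then every $h_{C,i}$ is matched into $D_C$; otherwise it would block with a remaining doctor of $D_C$. Every remaining $d_i$ is matched to some $h_{C,i}$; otherwise $d_i$ would block with an empty private hospital. Thus $d_i\in X$ whenever $\mathcal{C}'$ does not cover $i$. If $k$ elements are uncovered, then the cost of $X$ is at least $3|\mathcal{C}'|+\omega k\ge|U|$. Since $\omega>1$, equality requires $\mathcal{C}'$ to be a partition of $U$.
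\end{proof}

\section{Conclusion}

Under a matroid constraint, the minimum number of doctors who must leave a many-to-one market before a strongly stable matching exists can be computed in polynomial time. The same algorithm finds a minimum-cost repair for two strictly increasing M$^\natural$-concave valuations. Deletion on both sides is NP-hard. We leave open whether that problem has a constant-factor approximation, and whether it is fixed-parameter tractable in the total number of deleted agents.

\appendix

\section{Example}\label{app:example}

Consider a one-to-one market with doctors $d_1,d_2,d_3$, hospitals $h_1,h_2$, and $E_1=\emptyset$. The doctor $d_1$ is indifferent between $h_1$ and $h_2$, and the doctors $d_2,d_3$ are adjacent only to $h_1$. The preference of $h_1$ is $d_1\succ d_2\sim d_3$.

For $R=\emptyset$, we have $K_R=\{(d_1,h_1),(d_1,h_2)\}$. The matroid ${\bf P}_R$ is free, and the two edges are parallel in ${\bf A}_R$. Thus $\rho_R(K_R)=1$, while $\rho_R$ equals $2$ on every proper subset. Both edges are rejected.

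Next, $K_R=\{(d_2,h_1),(d_3,h_1)\}$. These edges are parallel in ${\bf P}_R$, and ${\bf A}_R$ is free. Hence $Z_R=\emptyset$. One possible output is
\[
\mu=\{(d_2,h_1)\},\qquad Y=\{(d_1,h_1),(d_3,h_1)\}.
\]
So it suffices to delete $d_1$ and $d_3$, and deleting a single doctor does not suffice. If hospitals could be deleted as well, then deleting $h_2$ alone would be enough.

\end{document}
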